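# A Retention Threshold for Energy-Harvesting Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that train a model on harvested energy take part at random times, which turns the differences between their datasets into noise. The guarantee of Güler and Yener therefore scales with the second moment $G^2$ of the gradients, and not with their variance $\sigma^2$. We determine how far any algorithm can improve it when memory is bounded and a battery holds its charge for $\Delta$ slots. For short runs in high dimension with small memory, the best replacement for $G^2$ is $G^{2\theta}\sigma^{2-2\theta}$, up to logarithmic factors, with an explicit exponent $\theta$. The exponent has a sharp threshold: as the arrival rate $\beta$ tends to zero, $\theta=1$ exactly when $\beta\Delta\le\ln 4$. We also find the trade-off with memory.

## I. Introduction

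Energy harvesting allows many small devices to train a model without a power supply, but the server no longer decides who is available. Güler and Yener [1] handle random energy arrivals by having each user compute as soon as energy arrives and rescale its gradient. Suppose that $N$ users each receive energy at rate $\beta\le 1/N$, for a total of $K$ units on average. With a decreasing learning rate, their analysis gives squared error $O(G^2/(\mu^2NK))$ for $\mu$-strongly convex losses. Sampling noise alone would put $\sigma^2$ in place of $G^2$, and $G$ can be much larger than $\sigma$ when datasets differ.

Two resources might close this gap. One is memory for past gradients. The other is the battery, which their best-effort rule leaves unused. Real batteries leak [2], so we let a charge last for $\Delta$ slots. Best-effort scheduling is the case $\Delta=0$, and an ideal unit battery is the case $\Delta=\infty$.

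Earlier work falls into two groups. The first removes participation noise with a table of gradients, following SAGA [3]. Examples are MIFA [4], FedVARP [5] and, for energy harvesting, EH-FedSAG [6]. Their basic versions store one vector per user. SVRG [7] needs no table, but it uses two gradients per visit, which a unit battery cannot supply.

The second group proves lower bounds. These count samples or oracle calls [4], [8], hide the identity of the sampled function [9], or limit memory for a single function [10]. For our setting, the best bound we know of is the statistical one, of order $\sigma^2/(\mu^2NK)$, as in [4]. It does not depend on heterogeneity, memory or the battery.

We show that with $md$ bits of memory in dimension $d$, the optimal squared error is

$$
\frac{\sigma^2}{\mu^2N_{\rm eff}},\qquad N_{\rm eff}=N\rho^{\theta},\qquad \rho=\max\Big\{\frac mN,\frac{\sigma^2}{G^2}\Big\},\tag{1}
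$$

up to logarithms and a factor $K^2$, in the range given in Corollary 1. The lower bound holds for all randomized algorithms. It matches our algorithm up to logarithms when each user harvests polylogarithmically many units. We do not determine the exact dependence on $K$.

For small $\beta$, the exponent $\theta$ equals one until a charge lasts $\ln4\approx1.39$ mean inter-arrival times. Up to that point the battery gives no polynomial gain.

## II. System Model

### A. Training Setup

User $i\in[N]$ has a $\mu$-strongly convex, $L$-smooth loss $F_i$ on $\mathbb R^d$, and $\kappa=L/\mu$. A *query* to user $i$ at $w$ returns a fresh unbiased stochastic gradient $g_i(w)$. Its variance and second moment are bounded by $\sigma^2$ and $G^2$ (Assumptions 1 and 2 below), where $0<\sigma\le G/2$.

Bounded gradients and strong convexity require a bounded domain. Queries and outputs therefore lie in the ball $\mathcal W$ of radius $G/(4\mu)$ about the origin. Let $w^*$ minimize $F=\frac1N\sum_iF_i$ over $\mathcal W$. The *error* of an output $\hat w$ is $\mathbb E\|\hat w-w^*\|^2$.

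Training lasts $T$ slots. Between slots, the server and the users together keep a state of $md$ bits, where $1\le m\le N$. The clock, a random seed, all energy arrivals up to and including the current slot, and the past schedule are available for free. In each slot the algorithm uses this information and its state to choose users and query points. It then receives the answers and updates its state. Computation is unrestricted.

### B. Energy Harvesting Profile of the Users

The arrivals $E_i^t\sim\mathrm{Bern}(\beta)$ are independent, with $\beta\le1/4$. Each user has a unit battery, initially empty, and a query uses the whole charge.

User $i$ is *charged* in slot $t$ if, for some $s\in[t-\Delta,t]$, it had an arrival in slot $s$ and was not queried in $[s,t)$. Only charged users can be queried, each at most once per slot. The user *enters slot $t$ empty* if there is no such $s<t$.

Define $\theta$ as the largest number in $[0,1]$ such that

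$$
\sum_{j=1}^{\Delta}\beta(1-\beta)^{j-1}\lambda^{-j}\le1,\qquad\text{where }\lambda=(1-\beta)^{\theta/2}.\tag{2}
$$

Thus $\theta=1$ for $\Delta=0$, and $\theta=0$ for $\Delta=\infty$. We use $\rho$ and $N_{\rm eff}$ from (1), and write

$$K=\beta T,\qquad \Lambda=\ln(NTdG/\sigma).$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Main Problem.** *What is the smallest worst-case error that any scheduling and training rule can achieve with retention $\Delta$ and $md$ bits of memory?*

## III. Energy Harvesting Distributed SGD with Withdrawals

The algorithm runs in stages, as SVRG does. A stage starts from a reference model $\tilde w$, initially $0$.

The stage opens with a *collection* of $\lceil C\Lambda/\beta\rceil$ slots, in which each user sends $g_i(\tilde w)$ at its first arrival. The server keeps only the average $\bar g$. It then takes $n=\lceil9\kappa\rceil$ steps

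$$
w_{\ell+1}=\mathrm{Proj}_{\mathcal W}(w_\ell-\eta\hat g_\ell),\qquad w_1=\tilde w,\quad\eta=\frac1{3L},
$$

and $w_{n+1}$ becomes the next reference. If a collection misses a user, or a set $B_\ell$ below is empty, the stage returns $\tilde w$.

### A. Long Retention ($\theta<1$)

*1) User scheduling.* Draw $n$ disjoint batches uniformly at random. Each batch consists of $\lfloor m/(2n)\rfloor$ groups of $\lfloor N/m\rfloor$ users, and each group has one vector register.

The network idles for $\min\{\Delta,\lceil1/\beta\rceil\}$ slots. Group members that had an arrival during this time *enroll* in the next slot, which we call slot $0$. Let $s$ be the least integer with $(1-\beta)^s\le\rho/4$. Batch $\ell$ has its turn in slot $s+\ell$.

*2) Local gradient computation.* An enrolling user adds $g_i(\tilde w)$ to its group's register. If it recharges, and the new charge reaches its last slot before the user's turn, the user *withdraws*. That is, it spends the charge on a fresh $g_i(\tilde w)$, which is subtracted from the register.

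At its turn, an enrolled user that has not withdrawn is either charged (a *survivor*) or has had no arrival since enrolling (a *straggler*). Survivors send $g_i(w_\ell)$.

*3) Server-side model update.* If $\rho=m/N$, the server discards the groups that contain a straggler. Otherwise it keeps all groups. Within the kept groups of batch $\ell$, let $B_\ell$ be the survivors, $Z_\ell$ the stragglers, and $R_\ell$ the sum of the registers. Set

$$
\hat g_\ell=\bar g+\frac1{|B_\ell|}\Big(\sum_{i\in B_\ell}g_i(w_\ell)-R_\ell+|Z_\ell|\,\bar g\Big).\tag{3}
$$

By the time the stragglers have fallen to a fraction of order $\rho$, the survivors form a fraction of order $\rho^{\theta/2}$. Withdrawn users leave their sampling noise in the registers. The effective number of samples is therefore $(N\rho^{\theta/2})^2/N=N_{\rm eff}$.

### B. Short Retention ($\theta=1$)

Here the battery is not used. If $\rho=m/N$, choose $\lfloor m/2\rfloor$ random users and store one $g_i(\tilde w)$ for each, in a second collection. Otherwise choose $\lfloor N/2\rfloor$ random users and store nothing.

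Then run $n$ windows of $\lfloor1/(\beta n)\rfloor$ slots. Batch $B_\ell$ consists of the chosen users whose first new arrival falls in window $\ell$. They send $g_i(w_\ell)$ on arrival.

In the first case, use (3) with $Z_\ell=\emptyset$ and with $R_\ell$ the sum of the stored gradients of $B_\ell$. In the second case, let $\hat g_\ell$ be the plain average of the received gradients, and put $Z_\ell=B_\ell$ for the analysis.

## IV. Convergence Analysis

We use the two assumptions of [1], for all $i$ and all $w\in\mathcal W$.

**Assumption 1** (Bounded variance). $\mathbb E\|g_i(w)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 2** (Second moment bound). $\mathbb E\|g_i(w)\|^2\le G^2$.

For $\Delta\ge1$, let $\pi(s)$ be the probability that $s$ consecutive slots contain no run of $\Delta$ slots without an arrival to a given user.

**Lemma 1** (Retention). *We have $\pi(s)\le3\lambda^s$. If $\theta<1$, then also $\pi(s)\ge\lambda^s$. Moreover,*

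$$
\theta=1\iff(1-\beta)^{\Delta/2}\big(1+\sqrt{1-\beta}\big)\ge1.\tag{4}
$$

*Proof.* The case $\Delta=\infty$ is immediate. Otherwise $\pi(s)=1$ for $s<\Delta$, and for $s\ge\Delta$,

$$\pi(s)=\sum_{j=1}^\Delta\beta(1-\beta)^{j-1}\pi(s-j).$$

Induction with (2) gives $\pi(s)\le\lambda^{s-\Delta}$. If $\theta<1$, then (2) is an equality and induction gives $\pi(s)\ge\lambda^s$.

Summing the geometric series turns (2) into

$$
1-\lambda\le\beta\big((1-\beta)/\lambda\big)^\Delta.\tag{5}
$$

Substituting $\lambda=\sqrt{1-\beta}$ gives (4). In general $\lambda\ge\sqrt{1-\beta}$, so (5) gives $\Delta(1-\lambda)\le\beta\Delta e^{-\beta\Delta/2}\le2/e$. Hence $\lambda^{-\Delta}\le e^{\Delta(1-\lambda)/\lambda}<3$. ∎

**Theorem 1.** *Suppose $\beta\le1/(10\kappa)$, $m\ge C\kappa^3\Lambda$ and $K\ge C\Lambda^2$. The algorithm of Section III can be run with $C\Lambda md$ bits, and its error is at most $C\sigma^2/(\mu^2N_{\rm eff})$.*

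*Proof. Batch sizes.* Let $N_\ell$ count the stochastic gradients in $\hat g_\ell$, other than those in $\bar g$. We claim that with probability at least $1-e^{-3\Lambda}$, the collections succeed and every $\ell$ satisfies

$$
|B_\ell|\ge\frac{cm}n,\qquad|Z_\ell|\le\frac Nn,\qquad
\frac{\sigma^2N_\ell+G^2|Z_\ell|}{|B_\ell|^2}\le\frac{Cn\sigma^2}{N_{\rm eff}}.\tag{6}
$$

The Chernoff bounds below give this probability because $m/n\ge C\Lambda$.

Let $\theta<1$. A batch has between $N/(8n)$ and $N/(2n)$ members, so $N_\ell\le N/n$. By (4), a member enrolls with probability at least $1/2$. It is a straggler with probability at most $\rho/4$. Since $\beta n\le1$, it is a survivor with probability at least $\frac38\pi(s+n)\ge c\rho^{\theta/2}$.

- If no groups are discarded, Chernoff bounds give $|B_\ell|\ge c\rho^{\theta/2}N/n$ and $|Z_\ell|\le\rho N/n=\sigma^2N/(G^2n)$.
- If $\rho=m/N$, a group is discarded with probability at most $1/4$, so at least half of the groups are kept. Given the set of stragglers, the other members are survivors independently with probability at least $c\rho^{\theta/2}$. This gives the same bound on $|B_\ell|$, with $Z_\ell=\emptyset$.

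If $\theta=1$, each chosen user joins $B_\ell$ independently with probability in $[1/(8n),1/n]$. In every case (6) follows.

*One stage.* Realize the random choice of users by a uniform permutation. The arrivals, indexed by position in the permutation, are independent of the permutation. Condition on these arrivals and on $\tilde w$, and assume (6).

Let $F_B$ be the average loss over $B_\ell$. Let $u_\ell$ be the average of $\nabla F_i(\tilde w)$ over the users outside batches $1,\dots,\ell-1$. There are at least $N/2$ such users. Then

$$
\hat g_\ell-\nabla F(w^*)=\Gamma_\ell+e_\ell+e'_\ell,\qquad\Gamma_\ell=\nabla F_B(w_\ell)-\nabla F_B(w^*),
$$

where

$$
\begin{aligned}
e_\ell&=\nabla(F_B-F)(w^*)-\nabla(F_B-F)(\tilde w)+\bar g-\nabla F(\tilde w)\mp\tfrac{|Z_\ell|}{|B_\ell|}(u_\ell-\bar g),\\
e'_\ell&=\tfrac1{|B_\ell|}\Big(\Xi_\ell\mp\sum_{i\in Z_\ell}(\nabla F_i(\tilde w)-u_\ell)\Big).
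\end{aligned}
$$

Here $\Xi_\ell$ is the signed sum of the $N_\ell$ sampling errors, and the lower sign applies to the plain average.

The vector $e'_\ell$ has mean zero given $\bar g$ and the identities and gradients of the earlier batches. These determine $w_\ell$. The variance bound for sampling without replacement and (6) give

$$
\mathbb E\|e_\ell\|^2\le\frac{CnL^2}{m}\|\tilde w-w^*\|^2+\frac{C\sigma^2}{N_{\rm eff}},\qquad
\mathbb E\|e'_\ell\|^2\le\frac{Cn\sigma^2}{N_{\rm eff}}.
$$

We have $w^*=\mathrm{Proj}_{\mathcal W}(w^*-\eta\nabla F(w^*))$. Also, $\langle\Gamma_\ell,w_\ell-w^*\rangle$ is at least both $\|\Gamma_\ell\|^2/L$ and $\mu\|w_\ell-w^*\|^2$. Expanding the square and applying Young's inequality to $e_\ell$ yields

$$
\mathbb E\|w_{\ell+1}-w^*\|^2\le\Big(1-\frac1{6\kappa}\Big)\mathbb E\|w_\ell-w^*\|^2+\frac{3\eta}\mu\mathbb E\|e_\ell\|^2+3\eta^2\mathbb E\|e'_\ell\|^2.
$$

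Iterating $n$ times and using $m\ge C\kappa^3$,

$$
\mathbb E\|w_{n+1}-w^*\|^2\le\tfrac12\|\tilde w-w^*\|^2+\frac{C\sigma^2}{\mu^2N_{\rm eff}}.
$$

The failure event adds at most $e^{-3\Lambda}G^2/\mu^2$, which the last term absorbs. So $\lceil3\Lambda\rceil$ stages suffice, and each lasts $O(\Lambda/\beta)$ slots.

*Precision.* Round each received gradient without bias to a grid of mesh $\sigma/\sqrt d$. Store each iterate before projection, rounded without bias to mesh $\eta\sigma/\sqrt{Nd}$. This changes only the constants above. Output $0$ if a received gradient has norm above $Ge^{2\Lambda}$. That event has probability at most $NTe^{-4\Lambda}\le\sigma^2/(NG^2)$, so its contribution is also absorbed. The $O(m)$ stored vectors then need $O(\Lambda)$ bits per coordinate. ∎

## V. Lower Bound

Assume $K\ge1$ and $d\ge(NTG/\sigma)^{C_0}$ for a large absolute constant $C_0$. A quantity is *negligible* if its magnitude is at most $(NTG/\sigma)^Cd^{-c}$, with $c,C$ independent of $C_0$. An event holds *w.h.p.* if it fails with negligible probability. A variable with negligible second moment is negligible w.h.p.

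Divide time into *blocks* of $\tau=\lfloor1/(4\beta)\rfloor$ slots. Let $\zeta=G/5$, draw $b_i^0\sim\mathcal N(0,\zeta^2I/d)$ independently, and set $b_i=b_i^0-\bar b$, where $\bar b$ is the average of the $b_i^0$. These offsets mask the individual gradients but cancel in $F$.

We need two standard facts.

**Fact A.** *Let $0\preceq Y_l\preceq I$ be a finite adapted sequence of $d\times d$ matrices, with conditional means $\bar Y_l$ given the past. Each of the following fails with probability at most $de^{-u}$:*

$$
\sum Y_l\preceq2\sum\bar Y_l+uI,\qquad\sum\bar Y_l\preceq2\sum Y_l+2uI.
$$

Indeed, $\log\mathbb E_{l-1}e^{\pm Y_l}\preceq(e^{\pm1}-1)\bar Y_l$. By Lieb's concavity theorem, as in [11], the trace of $\exp\sum(\pm Y_l-(e^{\pm1}-1)\bar Y_l)$ has mean at most $d$. Markov's inequality gives both claims.

**Fact B.** *For fixed vectors $y_i$, independent indicators $\chi_i$ and $u\ge1$, with probability at least $1-e^{-u}$,*

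$$
\sup_{\|X\|\le1}\sum_i(\chi_i-\mathbb E\chi_i)\,|\langle X,y_i\rangle|\le3\Big(u\sum_i\|y_i\|^2\Big)^{1/2}.
$$

Symmetrization and contraction bound the mean by $2(\sum\|y_i\|^2)^{1/2}$, and the bounded differences inequality gives the tail [12].

We apply both facts with $u=2\Lambda$.

### A. How Many Recent Gradients Can Be Averaged

The normalized sum of $p$ orthonormal noise vectors has total correlation $\sqrt p$ with them. In this sense, the next lemma says that no algorithm can average many more than $N_{\rm eff}$ gradients from the current block. Its first step is related to information bounds for quantized Gaussian samples [13], and its second to spectral approximation by uniform sampling [14].

**Lemma 2** (Limited averaging). *Suppose that a query $e$ to user $i$ at $w$ in slot $t$ returns $\Psi_t(w)+b_i+\sigma\xi_e$, where the maps $\Psi_t$ are fixed and $\xi_e\sim\mathcal N(0,I/d)$ is fresh. Run a deterministic algorithm with $md$ bits. Fix a slot $t_1$, and let $t_0$ be the first slot of its block. Let $X$, with $\|X\|\le1$, be any function of the information available for choosing the queries of slot $t_1$. Then w.h.p.*

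$$
\sum_{e\text{ in }[t_0,t_1)}|\langle X,\xi_e\rangle|\le C\Lambda^{5/2}\sqrt{N_{\rm eff}}.
$$

*Proof.* Let $t_*\le t_0$ be the latest block start with $(1-\beta)^{t_0-t_*}\le\rho$, or $t_*=1$ if there is none. Then $(1-\beta)^{t_1-t_*}\ge\rho/2\ge1/(2N)$, so $[t_*,t_1)$ meets $O(\Lambda)$ blocks.

With $r=\lceil C\Lambda\rceil$, w.h.p. every user has fewer than $r$ arrivals in $[t_*,t_1)$, and hence at most $r$ queries there. Redefine $X=0$ otherwise.

Draw the noises $\xi_{i,1},\dots,\xi_{i,r}$ of these queries in advance. Let $U_i^t$ be the sum of those still unused when slot $t$ begins, and put $\alpha_i^t=|\langle X,U_i^t\rangle|$. Unused noises are fresh, so $\alpha_i^{t_1}$ is negligible w.h.p.

A query to user $i$ in slot $t$ has noise $U_i^t-U_i^{t+1}$, and $U_i^t$ changes only at queries to user $i$. It therefore suffices to bound

$$
\mathcal S=\sum_{(i,t)\text{ queried},\ t_0\le t<t_1}\alpha_i^t.
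$$

*Step 1: the effect of bounded memory.* Fix $t\in[t_*,t_1]$. Fix also the earlier arrivals, the state, the past schedule, and the unused values $b_i+\sigma\xi_{i,l}$. Then $X$ is a function of the arrivals from slot $t$ on.

Average $XX^\top$ over these arrivals, and let $\Pi_t$ project onto the top $D=\lceil\sqrt d\rceil$ eigenvectors of the result. Define

$$y_i^t=\Pi_tU_i^t,\qquad\nu_i^t=\|y_i^t\|^2+1/N.$$

These do not depend on arrivals from slot $t$ on. The remaining eigenvalues are at most $1/D$, so the mean of $\langle X,U_i^t-y_i^t\rangle^2$ over those arrivals is at most $\|U_i^t\|^2/D$. Hence, w.h.p.,

$$
\alpha_i^t-|\langle X,y_i^t\rangle|\ \text{ is negligible for all }i,t.\tag{7}
$$

We claim that w.h.p., for all $t$,

$$
\sum_i\nu_i^t\le Q:=C\Lambda N\rho.\tag{8}
$$

Fix the earlier arrivals. Take one candidate value of the state and schedule, without conditioning on its being the true value. There are at most $2^{md+NT}\le4^{md}$ candidates. For each, $\Pi_t$ is a function of $\bar b$ and the unused values $b_i^0+\sigma\xi_{i,l}$. Write $U_i^t=\hat U_i+U_i^\perp$, where $\hat U_i$ is the Gaussian conditional mean given these variables.

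The $d$ coordinates are independent, and we measure their variances in units of $1/d$. If user $i$ has $r_i$ unused values, they explain variance $r_i\sigma^2/(r_i\zeta^2+\sigma^2)\le\sigma^2/\zeta^2$ in each coordinate of $U_i^t$. Observing $\bar b$ as well explains a further rank-one covariance across users, which is dominated by $rI$.

A chi-squared tail bound thus gives $\sum_i\|\hat U_i\|^2\le2(N\sigma^2/\zeta^2+r)$, except with probability $Ne^{-d/8}$. This event depends on the candidate only through its schedule, so a union bound over $2^{NT}$ schedules suffices.

The vector $(U_i^\perp)_i$ is independent of $\Pi_t$ and has covariance at most $(r/d)I$. So $\sum_i\|\Pi_tU_i^\perp\|^2$ is stochastically dominated by $r/d$ times a chi-squared variable with $ND$ degrees of freedom. It exceeds $(r/d)(2ND+6md)$ with probability at most $e^{-2md}$. A union bound over the candidates proves (8).

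*Step 2: users that recharge.* From now on, condition on all offsets and noises, and reveal the arrivals one at a time in order of slots. Let $I_i^t$ indicate that user $i$ enters slot $t$ empty.

Let $J$ be a block intersected with $[t_*,t_1)$. Let $t_J$ be the first slot after $J$, and put $q_J=(1-\beta)^{t_1-t_J}\ge\rho/2$. We show that w.h.p.

$$
\mathcal S_J:=\sum_{t\in J}\sum_iI_i^tE_i^t\alpha_i^t\le C\Lambda\sqrt{Q/q_J}.\tag{9}
$$

The matrices $A_i^t=I_i^t\,y_i^t(y_i^t)^\top/\nu_i^t$ are predictable and lie between $0$ and $I$. Put

$$
H=\beta\sum_{t\in J}\sum_iA_i^t,\qquad W_i=\beta\sum_{t\in J}A_i^t\,\mathbf 1\{i\text{ has no arrival in }[t,t_J)\}.
$$

Let $\chi_i$ indicate that user $i$ has no arrival in $[t_J,t_1)$. Three applications of Fact A give

$$
\begin{aligned}
\sum_{t\in J,\,i}E_i^tA_i^t&\preceq2H+uI,\\
H-\sum_iW_i\preceq\sum_{t\in J,\,i}E_i^t\,\beta\!\!\sum_{s\in J,\,s\le t}\!\!A_i^s&\preceq2\beta\tau H+uI\preceq\tfrac12H+uI,\\
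q_J\sum_iW_i&\preceq2\sum_i\chi_iW_i+2uI.
\end{aligned}
$$

Every nonzero term of $\chi_iW_i$ belongs to a user that enters slot $t$ empty and has no arrival in $[t,t_1)$. For this user $U_i^t=U_i^{t_1}$. By (7) and $\nu_i^t\ge1/N$, the quantity $X^\top(\sum_i\chi_iW_i)X$ is negligible. Chaining the three inequalities gives

$$\sum_{t\in J,\,i}E_i^t\,X^\top A_i^tX\le C\Lambda/q_J.$$

The scalar case of Fact A, applied to $E_i^t\min\{1,\nu_i^t/Q\}$, together with (8) gives $\sum_{t\in J,i}E_i^t\nu_i^t\le C\Lambda Q$. The Cauchy–Schwarz inequality and (7) now yield (9).

*Step 3: users that keep their charge.* For a query $(i,t)$ counted in $\mathcal S$, let $s\le t$ be the last slot that user $i$ entered empty. The user has an arrival in slot $s$ and no query in $[s,t)$. Distinct queries give distinct pairs $(i,s)$.

By (9) for the current block, the queries with $s\ge t_0$ contribute at most $C\Lambda\sqrt Q$. If $\Delta=0$, there are no other queries.

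Next take $s$ in an earlier block $J$. Let $\mathcal A_J$ be the set of users whose last empty entry, up to and including slot $t_J$, lies in $J$. This set is determined before slot $t_J$, and $\sum_{i\in\mathcal A_J}\alpha_i^{t_J}\le\mathcal S_J$.

A user in $\mathcal A_J$ contributes at most one term with $s\in J$, namely $\alpha_i^{t_J}$. It does so only if it has no run of $\Delta$ slots without an arrival in $[t_J,t_0)$. These events are independent across users, independent of the past, and have probability $\pi(t_0-t_J)\le4q_J^{\theta/2}$. By Fact B and (7)–(9), the contribution is at most

$$
4q_J^{\theta/2}\mathcal S_J+C\sqrt{\Lambda Q}\le C\Lambda\sqrt Q\,\rho^{(\theta-1)/2}.
$$

Finally take $s<t_*$, which requires $t_*>1$. The vectors $U_i^{t_*}$ are independent $\mathcal N(0,rI/d)$, so w.h.p. their Gram matrix has norm at most $4r$. Hence $\sum_i\alpha_i^{t_*}\le2\sqrt{Nr}$. Since $\pi(t_0-t_*)\le3\rho^{\theta/2}$, Fact B bounds this contribution by $6\rho^{\theta/2}\sqrt{Nr}+C\sqrt{\Lambda Q}$.

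Summing over the $O(\Lambda)$ blocks gives $\mathcal S\le C\Lambda^{5/2}\sqrt{N\rho^\theta}$. ∎

### B. A Loss That Requires Recent Gradients

We combine Nemirovski's chain [15] with a variant of the wall function of Bubeck et al. [16], and smooth the result by a Moreau envelope. Let

$$k=2\lceil T/\tau\rceil\le18K,\qquad\gamma=k^{-1/2},\qquad\delta=1/(20k^2).$$

Given orthonormal vectors $v_1,\dots,v_k$, let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Define

$$
\begin{aligned}
\psi_j(y)&=\max\{\langle u,y\rangle:\ \|u\|\le1,\ |\langle u,v_l\rangle|\le\delta\text{ for }l\le j\},\\
\phi_j(y)&=\max_{l\le j}\{-\langle v_l,y\rangle-5l+2\gamma(k+1-l)\psi_j(y)\},\\
h_j(x)&=\min_y\{\phi_j(y)+\tfrac12\|x-y\|^2\}.
\end{aligned}
$$

The function $h_j$ is convex, $1$-smooth and $3\sqrt k$-Lipschitz. It depends only on $v_1,\dots,v_j$.

**Lemma 3** (Hidden directions).

*(a) If $|\langle v_j,x\rangle|\le\gamma\|P_jx\|$, then $\nabla h_j(x)\in\varrho v_j+\mathrm{span}(x,v_1,\dots,v_{j-1})$ for some $|\varrho|\le4$.*

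*(b) If also $|\langle v_l,x\rangle|\le\delta\|P_jx\|$ for all $l>j$, then $\nabla h_k(x)=\nabla h_j(x)$.*

*(c) The minimizer $x^*$ of $h_k(x)+\|x\|^2/(40k^2)$ satisfies $\langle v_l,x^*\rangle\ge2k$ for every $l$.*

*Proof.* Let $y$ attain the minimum in $h_j(x)$, and put $p=x-y=\nabla h_j(x)\in\partial\phi_j(y)$. Then $p=-\bar v+\bar c\,u$. Here $\bar v$ is a convex combination of the active $v_l$, the number $\bar c\in(0,2\sqrt k]$ is the same combination of their coefficients $2\gamma(k+1-l)$, and $u$ attains $\psi_j(y)$.

The function $\phi_j$ is invariant under orthogonal maps that fix $v_1,\dots,v_j$. Uniqueness of $y$ therefore gives $P_jy=\omega P_jx$ for a scalar $\omega$. Thus $\bar cP_ju=P_jp=(1-\omega)P_jx$.

(a) The vector $p-(1-\omega)x$ lies in $\mathrm{span}(v_1,\dots,v_j)$. Its $v_j$ coefficient is $\varrho=\langle v_j,p\rangle-(1-\omega)\langle v_j,x\rangle$, and

$$|\varrho|\le1+2\sqrt k\,\delta+\gamma\|P_jp\|\le4.$$

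(b) The vector $P_ju$ is a multiple of $P_jx$, so $|\langle u,v_l\rangle|\le\delta$ for $l>j$. Hence $u$ also attains $\psi_k(y)$, and $\psi_k(y)=\psi_j(y)\ge\|P_jy\|$. For $l>j$,

$$
\langle v_j,y\rangle-\langle v_l,y\rangle=\omega\langle v_j-v_l,x\rangle-\varrho\le(\gamma+\delta)\|P_jy\|+4<5+2\gamma\psi_k(y).
$$

So piece $l$ of $\phi_k$ lies below piece $j$ at $y$. It follows that $p\in\partial\phi_k(y)$, and therefore $\nabla h_k(x)=p$.

(c) At $x=20k\sum_lv_l$ we have $\psi_k(x)\le1$, so the objective is at most $-20k+2\sqrt k+10k\le-8k$. On the other hand, $h_k(x)\ge-\langle v_l,x\rangle-5k-\frac12$ for all $x$ and $l$. ∎

### C. The Lower Bound for All Algorithms

**Theorem 2.** *Let $1\le K\le c\sqrt\kappa$ and $d\ge(NTG/\sigma)^{C_0}$. For every randomized algorithm with $md$ bits and retention $\Delta$, there is an instance satisfying Assumptions 1 and 2 on which*

$$
\mathbb E\|\hat w-w^*\|^2\ge\frac{c\,\sigma^2}{\mu^2K^2\Lambda^5N_{\rm eff}}.
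$$

*By strong convexity, $\mathbb EF(\hat w)-F(w^*)$ is at least $\mu/2$ times this quantity.*

**Remark 1.** The range of $K$ cannot be extended by more than logarithmic factors. A server that waits for all users at every step and runs an accelerated method [17] stores $O(1)$ vectors. It reaches error $O(\sigma^2/(\mu^2N))$ once $K$ is of order $\sqrt\kappa$, up to logarithms.

*Proof.* We use a random instance, so we may fix the algorithm's seed. Obtain $v_1,\dots,v_k$ by Gram–Schmidt from independent $z_1,\dots,z_k\sim\mathcal N(0,I/d)$. For a small absolute constant $c_0$, set

$$
L_0=20k^2\mu,\qquad a=\frac{c_0\gamma\sigma}{\Lambda^{5/2}\sqrt{N_{\rm eff}}},
$$

and

$$
F_i(w)=\frac\mu2\|w\|^2+\frac{a^2}{L_0}h_k\Big(\frac{L_0w}a\Big)+\langle b_i,w\rangle,\qquad g_i(w)=\nabla F_i(w)+\sigma\xi,
$$

where $\xi\sim\mathcal N(0,I/d)$ is fresh.

Each $F_i$ is $\mu$-strongly convex, with smoothness $\mu+L_0\le L$. We have $3a\sqrt k\le G/4$, and w.h.p. every $\|b_i\|\le G/4$. In that case both assumptions hold. The unconstrained minimizer of $F$ lies in $\mathcal W$, and it equals $ax^*/L_0$.

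We write queries in the variable $x=L_0w/a$, so $\|x\|\le5k^2G/a$. Consider the *ideal run*, in which queries in block $j$ are answered using $h_j$ in place of $h_k$. For a query $x$ in block $j$, put $X=P_{j-1}x/\|P_{j-1}x\|$, with $0/0=0$. We show that w.h.p. every query satisfies

$$
|\langle v_j,X\rangle|\le\gamma/4.\tag{10}
$$

*A change of measure.* The following is a finite-difference form of the van Trees argument. Fix a user and a slot $t_1$ in block $j$, taking $X=0$ if the user is not queried. Condition on the arrivals, the offsets and $z_1,\dots,z_{j-1}$.

Let $Y$ list all answers before slot $t_1$, padded with independent Gaussians for idle users. Let $f$ be the joint density of $(z_j,Y)$, and put $\epsilon=d^{-1/4}$. Since $X$ is a function of $Y$, both ratios

$$\mathcal R_\pm=f(z_j\mp\epsilon X,Y)/f(z_j,Y)$$

have mean one. So w.h.p. $\ln\mathcal R_\pm\le\sqrt d$. Direct calculation gives

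$$
\frac{\ln\mathcal R_\pm}d=\pm\epsilon\langle z_j,X\rangle-\frac{\epsilon^2\|X\|^2}2+\sum_e\Big(\frac a\sigma\langle\xi_e,D_e\rangle-\frac{a^2}{2\sigma^2}\|D_e\|^2\Big).\tag{11}
$$

The sum runs over the queries $x_e$ in earlier slots of block $j$, and $D_e$ is the change in $\nabla h_j(x_e)$ caused by the shift of $z_j$.

W.h.p. $\|P_{j-1}z_j\|\ge3/4$. The shifted direction $v_j'$ is then a multiple of $v_j$ plus $\epsilon'X$, with $|\epsilon'|\le2\epsilon$, and $\|v_j'-v_j\|\le3\epsilon$. The shifted function is $h_j$ composed with a rotation in the plane of $v_j$ and $v_j'$. Hence

$$\|D_e\|\le3\epsilon(3\sqrt k+\|x_e\|).$$

Suppose that the earlier queries satisfy (10). Then Lemma 3(a) applies to each of them, for both $v_j$ and $v_j'$. So $D_e$ is a multiple of $X$, with coefficient at most $8\epsilon$ in absolute value, plus a vector in $\mathrm{span}(x_e,v_1,\dots,v_j)$. The noise $\xi_e$ is independent of that span, so its projection on the span is negligible w.h.p.

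Divide (11) by $\epsilon$, use both signs, and note that $\langle z_j,X\rangle=\|P_{j-1}z_j\|\langle v_j,X\rangle$. This gives

$$
|\langle v_j,X\rangle|\le\frac{11a}\sigma\sum_e|\langle X,\xi_e\rangle|+\text{negligible}.
$$

Lemma 2, applied conditionally on $z_1,\dots,z_k$, bounds the right side by $\gamma/4$ when $c_0$ is small. The high-probability events used here do not depend on the induction hypothesis. A union bound over users and slots, followed by induction on the slot, proves (10).

*Return to the true run.* In the ideal run, the queries in block $j$ are independent of $z_{j+1},\dots,z_k$. So w.h.p. $|\langle v_l,x\rangle|\le\delta\|P_jx\|$ for all $l>j$. By (10) and Lemma 3(b), the true and ideal runs coincide w.h.p.

There are only $k/2$ blocks, so the ideal output $\hat x$ is independent of $z_l$ for $l>k/2$. Its inner products with the corresponding $v_l$ are negligible w.h.p. Lemma 3(c) then gives $\|\hat x-x^*\|^2\ge k^3/2$.

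Thus, with probability at least $1/2$, the instance is admissible and

$$
\|\hat w-w^*\|^2\ge\frac{a^2k^3}{2L_0^2}=\frac{c_0^2\sigma^2}{800\,\mu^2k^2\Lambda^5N_{\rm eff}}.
$$

Averaging over the seed and the instance completes the proof. ∎

**Corollary 1.** *Suppose that*

$$C\Lambda^2\le K\le c\sqrt\kappa,\qquad\beta\le\frac1{10\kappa},\qquad C\kappa^3\Lambda^2\le m\le N,\qquad d\ge(NTG/\sigma)^{C_0}.$$

*The minimax error $\mathcal E^*$ over algorithms with $md$ bits satisfies*

$$
\frac c{K^2\Lambda^5}\le\mathcal E^*\cdot\frac{\mu^2N}{\sigma^2}\max\Big\{\frac mN,\frac{\sigma^2}{G^2}\Big\}^{\theta}\le C\Lambda.
$$

*In particular, if $m\le N\sigma^2/G^2$, then $\mathcal E^*$ equals $G^{2\theta}\sigma^{2-2\theta}/(\mu^2N)$ up to these factors.*

*Proof.* Combine Theorem 2 with Theorem 1, applied with $m/(C\Lambda)$ in place of $m$. ∎

**Remark 2.** Let $\theta=1$, $m\le N\sigma^2/G^2$ and $\beta\le1/N$. Under the conditions of Theorem 2, no algorithm improves on the squared error $G^2/(\mu^2NK)$ of [1] by more than a factor $CK\Lambda^5$, however large $G/\sigma$ is within this range.

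## VI. A Numerical Example

Let $\beta\to0$ with $\beta\Delta\to x$. By (4) and (5), the limiting exponent is $1$ for $x\le\ln4$. For larger $x$, it is the solution in $(0,1)$ of

$$x=\frac{\ln(2/\theta)}{1-\theta/2}.$$

Take $\kappa=N^{0.01}$, $\beta=1/N$, $G/\sigma=N^{0.4}$ and $m=N^{0.1}$. Let $d$ be a large fixed power of $N$, and let $K$ be a large multiple of $\ln^2N$. Corollary 1 applies for large $N$ and gives the following values.

| Retention $\beta\Delta$ | $0$ to $\ln 4$ | $1.57$ | $1.85$ | $2.38$ | $\infty$ |
|---|---|---|---|---|---|
| Exponent $\theta$ | $1$ | $3/4$ | $1/2$ | $1/4$ | $0$ |
| $N_{\rm eff}$ | $N^{0.2}$ | $N^{0.4}$ | $N^{0.6}$ | $N^{0.8}$ | $N$ |

## VII. Conclusion

For short training runs in high dimension, we have determined up to logarithms how heterogeneity, memory and battery retention limit energy-harvesting learning. At small arrival rates, a battery gives no polynomial gain until it holds a charge for $\ln4$ mean inter-arrival times. Beyond that point, letting users withdraw from stored sums attains the optimal exponent.

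The exact dependence on $K$ remains open. So do a matching algorithm for memory below order $\kappa^3$ vectors, the case of small dimension, and unequal arrival rates.
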